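# The Exact Consistency Threshold of the Spectral Stein Gradient Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spectral Stein Gradient Estimator (SSGE) of Shi, Sun and Zhu estimates the gradient of a log density from $M$ samples, using the leading eigenvectors of a Gram matrix. Its known error bounds require this gradient to lie in a reproducing kernel Hilbert space. For the RBF kernel in dimension $d\ge2$, no density meets that requirement. We prove an error bound that holds under finite Fisher information, uses no eigengap, and covers every eigenvalue cutoff $t\ge1$. It contains a factor $1+(\log M)/t$, and we show that this factor is attained. Together the two results characterize universal consistency: for the RBF kernel and $d\ge2$, cutoffs $t_M\ge1$ make SSGE consistent for every density with finite Fisher information if and only if $\liminf t_M/\log M>0$ and $t_M/M\to0$. For Gaussian targets, the cutoff $\log M$ gives squared error $1/M$ up to logarithms.

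## 1 Introduction

Learning with a distribution that can only be sampled often requires its score $\mathbf g=\nabla\log q$. Entropy gradients in variational inference are one example. Kernel estimators built on Stein's identity supply the score in closed form (Li & Turner, 2018). Among them, SSGE (Shi et al., 2018) expands $\mathbf g$ in estimated kernel eigenfunctions and keeps the first $J$ terms.

Two guarantees are known for SSGE. Shi et al. (2018) bound its error in terms of $J$, the eigenvalues and the gaps between them. Zhou et al. (2020) remove the gaps and obtain explicit rates. Both results need $\mathbf g$ to lie in the reproducing kernel Hilbert space (RKHS), and both concern cutoffs on the Gram eigenvalues of order at least $\sqrt M$. With the RBF kernel on $\mathbb R^d$, $d\ge2$, neither applies to any distribution (Proposition 1). They therefore leave open whether SSGE converges in the setting where it is normally used, and how many eigenvectors it can keep.

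We answer both questions. Theorem 1 bounds the error of SSGE for square-integrable scores and implies the earlier $L^2$ rates. Theorem 2 shows that its logarithmic factor is attained by the RBF kernel. Theorem 3 then gives a necessary and sufficient condition for universal consistency. The lower bound rests on a resonance between two eigenvectors on opposite sides of the cutoff, which we describe in Section 6.

## 2 Background

We recall the estimator and what is known about its error.

### 2.1 The Nyström Method and SSGE

Let $x^1,\dots,x^M$ be i.i.d. with density $q$ on an open set $\mathcal X\subset\mathbb R^d$. Let $k$ be a positive definite kernel with RKHS $\mathcal H$. The RBF kernel is $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$. We write $\|\cdot\|_q$ for the norm of $L^2(q)$. Squared norms of vector fields are summed over coordinates.

Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of the operator $Tf=\mathbb E_q[k(\cdot,x)f(x)]$. Let $\psi_j\in\mathcal H$ be the corresponding eigenfunctions, orthonormal in $L^2(q)$, and put $\beta_j=\mathbb E_q[\psi_j\mathbf g]\in\mathbb R^d$. The Gram matrix $\mathbf K=(k(x^m,x^{m'}))$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_M$ and orthonormal eigenvectors $\mathbf u_j$. SSGE with $J$ terms is

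$$
\hat{\mathbf g}_J=\sum_{j\le J}\hat\beta_j\hat\psi_j,\qquad
\hat\psi_j=\frac{\sqrt M}{\lambda_j}\sum_m u_{jm}k(\cdot,x^m),\qquad
\hat\beta_j=-\frac1M\sum_m\nabla\hat\psi_j(x^m).\tag{1}
$$

The Fisher information is $\mathcal I=\|\mathbf g\|_q^2$. We say that a density on $\mathbb R^d$ has *finite Fisher information* if $\nabla q=\mathbf gq$ in the sense of distributions for some $\mathbf g\in L^2(q)$.

### 2.2 Existing Error Bounds

Let $\Delta_J=\min_{j\le J}(\mu_j-\mu_{j+1})$. In its leading terms, Theorem 2 of Shi et al. (2018) bounds the squared error in coordinate $i$ by

$$
O_p\Big(\frac{J^2}{M}+\frac{J^2\,\mathcal I}{\mu_J\Delta_J^2M}\Big)+O(\mu_J)\|g_i\|_{\mathcal H}^2.\tag{2}
$$

Since $\Delta_J\le\mu_J$, this tends to zero only if $M\mu_J\gg M^{2/3}$.

Zhou et al. (2020, Theorem B.1) assume the source condition

$$
\mathbf g=\sum_j\beta_j\psi_j,\qquad \sum_j|\beta_j|^2\mu_j^{-s}<\infty\tag{3}
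$$

for some $s\ge1$. They obtain squared error $O_p(M^{-s/(s+1)})$ by keeping the eigenvalues $\lambda_j\ge M^{s/(s+1)}$.

Both results need $\mathbf g\in\mathcal H^d$, which is a severe restriction.

**Proposition 1** (proof in Appendix A). *Let $k$ be an RBF kernel and $d\ge2$. No density with finite Fisher information on $\mathbb R^d$ has a score that agrees $q$-almost everywhere with an element of $\mathcal H^d$.*

## 3 Method

We study the estimator (1) without modification. It is convenient to index it by an eigenvalue cutoff.

### 3.1 Truncation by a Cutoff

For $t\ge1$, let $\hat{\mathbf g}^{\,t}$ denote (1) with $J=\#\{j:\lambda_j\ge t\}$. For the RBF kernel the average Gram eigenvalue is $1$, so these are the cutoffs at or above the average. More generally, call $J$ *$t$-admissible* if

$$\lambda_J\ge t/8\quad\text{and}\quad\lambda_{J+1}\le t,$$

where $\lambda_0=\infty$ and $\lambda_{M+1}=0$. The index used by $\hat{\mathbf g}^{\,t}$ is always $t$-admissible.

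Write $k_x=k(x,\cdot)$, and let $\partial_ik_x$ be its derivative with respect to $x_i$. On $\mathcal H$, define

$$S=\sum_mk_{x^m}\otimes k_{x^m},\qquad \Sigma=\mathbb ES,\qquad z_i=\sum_m\partial_ik_{x^m}.$$

The functions $\hat e_j=\sqrt{\lambda_j/M}\,\hat\psi_j$ are orthonormal eigenvectors of $S$ with eigenvalues $\lambda_j$. As Zhou et al. (2020) observed, coordinate $i$ of (1) is therefore

$$
\hat g_{J,i}=-S_J^{-1}z_i,\qquad S_J^{-1}=\sum_{j\le J}\lambda_j^{-1}\hat e_j\otimes\hat e_j.\tag{4}
$$

### 3.2 Theoretical Results

**Assumption 1.** The kernel is twice continuously differentiable, $k(x,x)\le1$, and $\kappa^2=\sum_i\mathbb E_q\|\partial_ik_x\|_{\mathcal H}^2<\infty$.

**Assumption 2.** $\mathcal I<\infty$, and $\mathbb E_q[k(x,y)\mathbf g(x)+\nabla_xk(x,y)]=0$ for every $y$.

For the RBF kernel, Assumption 1 holds with $\kappa^2=d/\sigma^2$. Assumption 2 then says $k*(\mathbf gq)=\nabla(k*q)$, which by Fourier transformation is equivalent to finite Fisher information. In general, Assumption 2 combines the first two assumptions of Shi et al. (2018). Their third assumption, that the eigenvalues are distinct, is not needed.

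For $\mu>0$ define

$$
\mathcal A(\mu)=\Big\|\mathbf g-\sum_{\mu_j>2\mu}\beta_j\psi_j\Big\|_q^2,\qquad
\mathcal V(\mu)=\sum_j\frac{\mu_j}{\mu_j+\mu}\|\nabla\psi_j+\psi_j\mathbf g\|_q^2,\qquad
\mathcal W(\mu)=\mu\sum_{\mu_j>2\mu}\frac{|\beta_j|^2}{\mu_j^2},
$$

and put $\mathcal R(\mu)=\mathcal A(\mu)+(\mathcal V(\mu)+\mathcal W(\mu))/M$.

**Theorem 1** (Error Bound, proof in Appendix B). *Let Assumptions 1 and 2 hold. Let $M\ge2$, $\delta\in(0,1)$ and $\ell=10\log(16M/\delta)$. There is a universal constant $c$ such that the following hold.*

*(a) Fix $t\ge1$. With probability at least $1-\delta$, every $t$-admissible $J$ satisfies*

$$\|\hat{\mathbf g}_J-\mathbf g\|_q^2\le\frac c\delta\Big(1+\frac\ell t\Big)\mathcal R(t/M).$$

*(b) Fix $J$ with $M\mu_J\ge2\ell$. With probability at least $1-\delta$,*

$$\|\hat{\mathbf g}_J-\mathbf g\|_q^2\le\frac c\delta\,\mathcal R(2\mu_J).$$

The approximation error $\mathcal A$ is the tail of the spectral series, and it is always finite. The estimation error has two parts. The term $\mathcal V$ is the variance of Stein's identity over the relevant eigenfunctions. The term $\mathcal W$ accounts for signal that falls into discarded empirical eigenvectors.

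To compare with Section 2.2, suppose that each $g_i$ lies in the closure of $\mathcal H$ in $L^2(q)$. This is automatic for the RBF kernel (Steinwart & Christmann, 2008, Theorem 4.63). For $\mu\ge1/M$ we then have

$$
\mathcal V(\mu)\le\frac{2(\kappa^2+\mathcal I)}{\mu},\qquad
\mathcal A(\mu)+\frac{\mathcal W(\mu)}M\le\sum_j\min\Big\{1,\frac{2\mu}{\mu_j}\Big\}|\beta_j|^2.\tag{5}
$$

The first inequality follows from (8) in Appendix B, and the second holds term by term.

- If $\mathbf g\in\mathcal H^d$, part (b) gives the error $O_p\big((\kappa^2+\mathcal I)/(\mu_JM)+\mu_J\|\mathbf g\|_{\mathcal H}^2\big)$. This removes the factor $J^2/\Delta_J^2$ from (2). The condition in part (b) holds eventually whenever (2) tends to zero.
- Under (3), $\mathcal A(\mu)+\mathcal W(\mu)/M=O(\mu^s+1/M)$ for $1/M\le\mu\le1$. Taking $t=M^{s/(s+1)}$ gives the rate $M^{-s/(s+1)}$ for every $s>0$, where $s\ge1$ was needed before.

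By (5), $\mathcal R(t/M)\le3\mathcal I+2\kappa^2$. The next result therefore shows that the order of the factor $1+\ell/t$ cannot be reduced.

**Theorem 2** (Lower Bound, proof in Appendix C). *Let $k$ be an RBF kernel on $\mathbb R^d$ with $d\ge2$. There is $c_d>0$ with the following property. For all $\varepsilon>0$ and $\delta\in(0,1)$, all sufficiently large $M$, and all $1\le t\le c_d\log M$, some smooth density with Fisher information at most $\varepsilon$ satisfies*

$$\mathbb P\Big(\|\hat{\mathbf g}^{\,t}-\mathbf g\|_q^2\ge c_d\,\varepsilon\,\frac{\log M}t\Big)\ge1-\delta.$$

We call a deterministic sequence of cutoffs $t_M\ge1$ *consistent* for $q$ if $\|\hat{\mathbf g}^{\,t_M}-\mathbf g\|_q\to0$ in probability.

**Theorem 3** (Consistency Threshold, proof in Appendix C). *Consider the conditions*

$$\liminf_{M\to\infty}\frac{t_M}{\log M}>0\qquad\text{and}\qquad\frac{t_M}M\to0.\tag{6}$$

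*(a) Let Assumptions 1 and 2 hold, and let each $g_i$ lie in the closure of $\mathcal H$ in $L^2(q)$. Then (6) implies consistency.*

*(b) Let $k$ be an RBF kernel on $\mathbb R^d$ with $d\ge2$. Then $(t_M)$ is consistent for every density with finite Fisher information if and only if (6) holds. If the first condition fails, there is one smooth density with finite Fisher information for which the error tends to infinity in probability along a subsequence.*

**Hyperparameter Selection.** Theorem 3 suggests keeping the eigenvectors with $\lambda_j\ge\log M$. This rule requires no knowledge of $q$. In the setting of part (b), no cutoff $t_M\ge1$ of smaller order is universally consistent.

### 3.3 Translation-Invariant Kernels

The bound on $\mathcal V$ in (5) can be improved greatly when $k(x,y)=\mathbb E_\omega e^{\mathrm i\omega\cdot(x-y)}$ for a symmetric random frequency $\omega$ with $\mathbb E|\omega|^2<\infty$. Let $\mathcal N(\mu)=\sum_j\mu_j/(\mu_j+\mu)$ be the effective dimension (Caponnetto & De Vito, 2007).

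**Proposition 2** (proof in Appendix D). *For such a kernel, every density with finite Fisher information on $\mathbb R^d$, and all $a,b\ge0$,*

$$
\mathcal V(\mu)\le(a+2b)\,\mathcal N(\mu)+\frac{\mathbb E_q(|\mathbf g|^2-a)_++2\,\mathbb E(|\omega|^2-b)_+}{\mu}.
$$

Let $G_\sigma$ denote convolution with the centered Gaussian density whose coordinates are independent with variance $\sigma^2$.

**Corollary 1** (proof in Appendix D). *Let $q$ have finite Fisher information, with $\mathbb E_qe^{|x|/B}\le2$ and $|\mathbf g(x)|\le B(1+|x|)^B$ on $\mathbb R^d$. Use the RBF kernel with a deterministic bandwidth $\sigma\in[1/M,B]$, and let $t=\log M$. For every integer $r\ge1$,*

$$
\|\hat{\mathbf g}^{\,t}-\mathbf g\|_q^2=O_p\Big(\|(1-G_\sigma)^r\mathbf g\|_q^2+\frac{(\log M)^{c'}}{M\sigma^{d+2}}\Big).
$$

*The exponent $c'$ and the implied constants depend only on $d$, $B$ and $r$.*

## 4 Related Work

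**Kernel Score Estimators.** The closest work is Zhou et al. (2020), which places SSGE in the spectral regularization framework of Bauer et al. (2007). Sriperumbudur et al. (2017) analyze ridge-regularized score matching in kernel exponential families, including misspecified models. Yuan et al. (2026) give rates under source conditions for a ridge estimator with subsampled centers. Kang et al. (2026) allow scores outside the RKHS when estimating Fisher functionals with a ridge Stein estimator. Their bound tends to zero only when the ridge added to $\mathbf K$ is much larger than $\sqrt M$. We know of no earlier necessary and sufficient condition for the consistency of SSGE.

**Principal Component and Ridge Regression.** Cutoffs of order $\log M$ on the Gram scale are familiar sufficient conditions in subspace learning and kernel principal component regression (Rudi et al., 2013; Dicker et al., 2017). They come from matrix concentration, and our Lemma 1 is that standard step. In ridge regression the logarithm can be avoided (Mourtada & Rosasco, 2022). Theorem 2 shows that it cannot be avoided for SSGE.

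## 5 Examples

We apply Corollary 1 to two families. For $d\ge2$, Proposition 1 shows that neither is covered by the bounds of Section 2.2.

### 5.1 Gaussian and Polynomial Targets

The operator $1-G_\sigma$ lowers the degree of a polynomial by two. If $\mathbf g$ is a polynomial and $q$ has an exponential moment, the first term in Corollary 1 therefore vanishes for large $r$. With any fixed bandwidth, the squared error is $O_p((\log M)^{c'}/M)$. This covers every nondegenerate Gaussian, including the toy example of Shi et al. (2018).

### 5.2 Hölder Scores

Suppose, in addition to the hypotheses of Corollary 1, that at each $x$ there is a polynomial $P_x$ of degree less than $\alpha$ with $|\mathbf g(y)-P_x(y)|\le B|y-x|^\alpha$ for all $y$. For $2r\ge\alpha$ we have $(1-G_\sigma)^rP_x=0$, so $|(1-G_\sigma)^r\mathbf g(x)|=O(\sigma^\alpha)$. The bandwidth $\sigma=M^{-1/(2\alpha+d+2)}$ then gives squared error $M^{-2\alpha/(2\alpha+d+2)}$ up to logarithms.

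For $\alpha\le1$, Wibisono et al. (2024) obtain this exponent with a different estimator. They prove that it is minimax optimal for $\alpha=1$.

## 6 Discussion

**Why the Logarithm Appears.** Consider polynomially many small regions, each expected to contain $L\asymp\log M$ samples. If $t$ is a sufficiently small fraction of $L$, some region will contain only about $t$ samples. It then carries a localized eigenvector $u$ with eigenvalue near $t$, whose true weight the sample understates by a factor of about $L/t$.

Suppose the score is aligned with another eigenvector $w$ that has the same eigenvalue and passes near all of these regions. A weak interaction replaces the pair by $w+u$ and $w-u$, one on each side of the cutoff. SSGE keeps the first and discards the second, so it returns $(w+u)/2$ in place of $w$. A fixed fraction of the signal is moved to the undersampled region, where its cost is multiplied by $L/t$. Appendix C makes this precise.

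**Limitations.** The construction uses two coordinates, and we do not know whether the logarithm is necessary for the RBF kernel when $d=1$. The lower bounds concern worst-case densities, so a particular target may tolerate smaller cutoffs. Theorem 1 has confidence factor $1/\delta$ because its proof uses only second moments. It does not cover a bandwidth chosen from the same sample.

## 7 Conclusion

SSGE admits an error bound under finite Fisher information, with no eigengap and no requirement that the score lie in the RKHS. For the RBF kernel in dimension at least two, the logarithmic factor in this bound is attained. Among cutoffs $t_M\ge1$, the universally consistent ones are exactly those of order at least $\log M$ and of smaller order than $M$.

## References

- Bach, F. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18, 2017.
- Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
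- Bauer, F., Pereverzev, S., and Rosasco, L. On regularization algorithms in learning theory. *J. Complexity* 23, 2007.
- Caponnetto, A. and De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.
- Davis, C. and Kahan, W. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.
- Dicker, L., Foster, D., and Hsu, D. Kernel ridge vs. principal component regression. *Electron. J. Stat.* 11, 2017. arXiv:1605.08839.
- Eberts, M. and Steinwart, I. Optimal regression rates for SVMs using Gaussian kernels. *Electron. J. Stat.* 7, 2013.
- Kang, B., Lee, D., Song, E., and Park, G. Local Fisher information enables sparse causal discovery. arXiv:2610.04291, 2026.
- Kato, T. *Perturbation Theory for Linear Operators*. Springer, 1966.
- Li, Y. and Turner, R. Gradient estimators for implicit models. *ICLR*, 2018.
- Löwdin, P.-O. On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals. *J. Chem. Phys.* 18, 1950.
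- Minsker, S. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.
- Mourtada, J. and Rosasco, L. An elementary analysis of ridge regression with random design. *C. R. Math.* 360, 2022.
- Rudi, A., Canas, G., and Rosasco, L. On the sample complexity of subspace learning. *NeurIPS*, 2013.
- Shi, J., Sun, S., and Zhu, J. A spectral approach to gradient estimation for implicit distributions. *ICML*, 2018. arXiv:1806.02925.
- Sriperumbudur, B., Fukumizu, K., Gretton, A., Hyvärinen, A., and Kumar, R. Density estimation in infinite dimensional exponential families. *JMLR* 18, 2017.
- Srivastava, N. and Vershynin, R. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 2013.
- Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.
- Tropp, J. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
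- Wibisono, A., Wu, Y., and Yang, K. Y. Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747, 2024.
- Yuan, D., Wang, Z., and Huang, Z. Generative modeling via nonparametric kernel score matching. arXiv:2612.11087, 2026.
- Zhou, Y., Shi, J., and Zhu, J. Nonparametric score estimators. *ICML*, 2020. arXiv:2005.10099.

---

# Appendix

Norms and inner products without a subscript are those of $\mathcal H$ or of the Hilbert space at hand. Operators carry the operator norm. A scalar added to an operator means that multiple of the identity, and $v^{\otimes2}=v\otimes v$.

## A Proof of Proposition 1

Suppose $\nabla q=\mathbf fq$ with $\mathbf f\in\mathcal H^d$. Functions in the RBF space are bounded, continuous and square integrable for Lebesgue measure.

For $\epsilon>0$, the weak gradient of $\log(q+\epsilon)$ is $\mathbf fq/(q+\epsilon)$, which is bounded uniformly in $\epsilon$. Hence $q$ has a continuous version. Letting $\epsilon\to0$ shows that this version is positive everywhere and that $\nabla\log q=\mathbf f$.

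Let $m(r)$ be the mean of $\log q$ over the sphere of radius $r$. Since $d\ge2$, the Cauchy–Schwarz inequality gives, for $r\ge1$ and a constant $c$ depending on $d$,

$$|m(r)-m(1)|\le c\,\|\mathbf f\|_{L^2(dx)}\Big(\int_1^rs^{1-d}ds\Big)^{1/2}=O(\sqrt{\log r}).$$

By Jensen's inequality, $\int q$ is at least a positive multiple of $\int_1^\infty r^{d-1}e^{m(r)}dr=\infty$. This is a contradiction. ∎

## B Error Bound of SSGE

Under Assumption 1, every $f\in\mathcal H$ is $C^1$, with $\partial_if(x)=\langle f,\partial_ik_x\rangle$ (Steinwart & Christmann, 2008, Section 4.3). We have $\langle f,\Sigma f\rangle=M\|f\|_q^2$. The functions $\sqrt{\mu_j}\psi_j$ form an orthonormal basis of $(\ker\Sigma)^\perp$, and $\Sigma\psi_j=M\mu_j\psi_j$.

An element of $\ker\Sigma$ vanishes $q$-almost everywhere. So does its gradient, because the gradient of a $C^1$ function vanishes Lebesgue-almost everywhere on its zero set. Since $\mathcal H$ is separable, $k_x$ and $\partial_ik_x$ lie in $(\ker\Sigma)^\perp$ almost surely.

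**Lemma 1.** *With probability at least $1-\delta/2$,*

$$\tfrac12(\Sigma-\ell)\preceq S\preceq\tfrac12(3\Sigma+\ell).\tag{7}$$

*Proof.* We use the following inequality (Tropp, 2015, Theorem 7.7.1; see also Minsker, 2017). Let $X_m$ be independent centered Hermitian matrices with $\lambda_{\max}(X_m)\le b$ and $\sum\mathbb EX_m^2\preceq V$, and put $v=\|V\|$. For $s\ge\sqrt v+b/3$,

$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum X_m\big)\ge s\Big)\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).$$

Put $Y_m=((\Sigma+\ell)^{-1/2}k_{x^m})^{\otimes2}$ and $X_m=\pm(Y_m-\mathbb EY_m)$. Since $0\preceq Y_m\preceq1/\ell$, we may take $b=1/\ell$, and $\sum\mathbb EX_m^2\preceq\ell^{-1}\Sigma(\Sigma+\ell)^{-1}$. Let $V$ be this last operator with its top eigenvalue raised to $1/\ell$. Then $v=1/\ell$ and $\operatorname{tr}V/v\le1+M/\ell\le M$.

Apply the inequality with $s=1/2$ to the compressions onto the first $n$ eigenvectors of $\Sigma$, and let $n\to\infty$. The probability that $\|\sum X_m\|>1/2$ is at most $8Me^{-3\ell/28}\le\delta/2$. The complementary event is (7). ∎

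The Stein noise is a function of the sample points, so it is not centered once we condition on them. The next lemma handles this dependence without a logarithmic loss. Its resolvent potential is in the spirit of Batson et al. (2012) and Srivastava & Vershynin (2013).

**Lemma 2.** *Let $(\xi_m,\eta_m)$ be i.i.d. pairs in $\mathcal H\times\mathcal H$ with $\|\xi_m\|\le1$, $\mathbb E\eta_m=0$ and $\mathbb E\|\eta_m\|^2<\infty$. Put $C=\mathbb E\xi_1^{\otimes2}$ and $\Gamma=\mathbb E\eta_1^{\otimes2}$. For $t\ge1$,*

$$\mathbb E\Big\|\Big(t+\sum_{m\le M}\xi_m^{\otimes2}\Big)^{-1/2}\sum_{m\le M}\eta_m\Big\|^2\le8M\operatorname{tr}\big[\Gamma(t+MC)^{-1}\big].$$

*Proof.* Define

$$B_n=t+\sum_{m\le n}\xi_m^{\otimes2}+\frac{M-n}4C,\qquad Z_n=\sum_{m\le n}\eta_m,\qquad Q_n=\langle Z_n,B_n^{-1}Z_n\rangle.$$

The quantity to be bounded is $\mathbb EQ_M$. Let $A_n=B_{n-1}-C/4$. This operator depends only on the first $n-1$ pairs, and $A_n\succeq1$. Since $B_n=A_n+\xi_n^{\otimes2}$, the Sherman–Morrison formula gives

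$$B_n^{-1}\preceq A_n^{-1}-\tfrac12(A_n^{-1}\xi_n)^{\otimes2}.$$

The inequality $(1+X)^{-1}\succeq1-X$ for $X\succeq0$ gives

$$B_{n-1}^{-1}\succeq A_n^{-1}-\tfrac14A_n^{-1}CA_n^{-1}.$$

Write $\mathbb E_{n-1}$ for expectation given the first $n-1$ pairs. The two displays imply $\mathbb E_{n-1}B_n^{-1}\preceq B_{n-1}^{-1}$. Since $B_{n-1}\preceq\frac54A_n$, it follows that

$$\mathbb EA_n^{-1}\preceq\tfrac54B_0^{-1}\preceq5(t+MC)^{-1}.$$

Next, $(a+b)^2\ge a^2/2-b^2$ and the Cauchy–Schwarz inequality give

$$\langle\xi_n,A_n^{-1}Z_n\rangle^2\ge\tfrac12\langle\xi_n,A_n^{-1}Z_{n-1}\rangle^2-\langle\eta_n,A_n^{-1}\eta_n\rangle.$$

Using $\mathbb E\eta_n=0$, we obtain

$$
\mathbb E_{n-1}Q_n\le\big\langle Z_{n-1},(A_n^{-1}-\tfrac14A_n^{-1}CA_n^{-1})Z_{n-1}\big\rangle+\tfrac32\operatorname{tr}(\Gamma A_n^{-1})
\le Q_{n-1}+\tfrac32\operatorname{tr}(\Gamma A_n^{-1}).
$$

Take expectations and sum over $n$. ∎

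The third lemma is a version of the argument of Davis & Kahan (1970) for a single fixed vector. Let $P_J$ be the projection onto the span of $\hat e_1,\dots,\hat e_J$.

**Lemma 3.** *Let $\mu=t/M$ and $f=\sum_{\mu_j>2\mu}b_j\psi_j$. There is a random variable $Y$ such that $\|(1-P_J)f\|\le Y$ for every $t$-admissible $J$, and*

$$\mathbb EY^2\le\frac4M\sum_{\mu_j>2\mu}\frac{b_j^2}{\mu_j^2}.$$

*Proof.* Work on the span of $\{\psi_j:\mu_j>2\mu\}$, where $\Sigma\succeq2t$. For $v$ in this span, write $v=(\Sigma-S)\Sigma^{-1}v+S\Sigma^{-1}v$. The projection $P_J$ commutes with $S$, and $\lambda_{J+1}\le t$. Hence

$$\|(1-P_J)v\|\le\|(\Sigma-S)\Sigma^{-1}v\|+t\|(1-P_J)\Sigma^{-1}v\|.$$

Iterate from $v=f$. The remainder after $n$ steps is at most $2^{-n}\|f\|$, so we may take

$$Y=\sum_{n\ge0}t^n\|(\Sigma-S)\Sigma^{-n-1}f\|.$$

For fixed $v$, independence gives $\mathbb E\|(\Sigma-S)v\|^2\le M\|v\|_q^2$. Minkowski's inequality then yields $(\mathbb EY^2)^{1/2}\le2\sqrt M\|\Sigma^{-1}f\|_q$, which is the claim. ∎

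**Proof of Theorem 1.** Fix a coordinate $i$. Put $\mu=t/M$, $S_t=S+t$ and $f=\sum_{\mu_j>2\mu}(\beta_j)_i\psi_j$. By (4),

$$\hat g_{J,i}-f=-S_J^{-1}(z_i+Sf)-(1-P_J)f.$$

The two terms lie in orthogonal invariant subspaces of $S$. For $t$-admissible $J$, we have $(\lambda_j+t)/\lambda_j\le9$ when $j\le J$, and $S_t\preceq2t$ on the range of $1-P_J$. Thus

$$\|S_t^{1/2}(\hat g_{J,i}-f)\|^2\le81\|S_t^{-1/2}(z_i+Sf)\|^2+2tY^2=:H_i,$$

and $H_i$ does not depend on $J$.

Write $z_i+Sf=\sum_m\eta_m+\sum_mr_mk_{x^m}$, where

$$\eta_m=\partial_ik_{x^m}+g_i(x^m)k_{x^m},\qquad r_m=(f-g_i)(x^m).$$

For the second sum,

$$\Big\|S_t^{-1/2}\sum_mr_mk_{x^m}\Big\|^2=\mathbf r^\top\mathbf K(\mathbf K+t)^{-1}\mathbf r\le\sum_mr_m^2,$$

and the right side has mean $M\|f-g_i\|_q^2$.

For the first sum, Assumption 2 gives $\mathbb E\eta_m=0$, so Lemma 2 applies with $\xi_m=k_{x^m}$. In the basis $\sqrt{\mu_j}\psi_j$,

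$$
M\operatorname{tr}[\Gamma(t+\Sigma)^{-1}]=\sum_j\frac{\mu_j}{\mu_j+\mu}\|\partial_i\psi_j+g_i\psi_j\|_q^2\le\frac{\mathbb E\|\eta_1\|^2}\mu.\tag{8}
$$

Summing over $i$ and using Lemma 3, we find

$$\frac1M\sum_i\mathbb EH_i\le162\,\mathcal A(\mu)+\frac{1296\,\mathcal V(\mu)+8\,\mathcal W(\mu)}M\le1296\,\mathcal R(\mu).$$

On the event (7), $\Sigma\preceq2S+\ell\preceq(2+\ell/t)S_t$. On this event every $t$-admissible $J$ therefore satisfies

$$\|\hat{\mathbf g}_J-\mathbf g\|_q^2\le2\mathcal A(\mu)+\frac{2(2+\ell/t)}M\sum_iH_i.$$

Markov's inequality at level $\delta/2$ proves (a).

For (b), take $t=2M\mu_J\ge4\ell$. On the same event (7), the min–max principle gives $M\mu_J/4\le\lambda_J\le2M\mu_J$. Hence $J$ is $t$-admissible, and the bound in (a) applies. ∎

## C Lower Bound and Consistency Threshold

Rescaling space multiplies the Fisher information and the squared error by the same factor. We may therefore take $\sigma=1$. Both lower bounds rest on the following construction.

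**Lemma 4.** *Let $d\ge2$. There are constants $\gamma>0$ and $K_d\ge1$ with the following property. Let $\alpha>0$ and $\delta\in(0,1)$, let $M$ be sufficiently large, and let $1\le t\le(\gamma/6)\log M$. Then there are a smooth, compactly supported $p\ge0$ and a radius $R_0<\infty$ such that*

$$\int p\le\delta,\qquad\int\frac{|\nabla p|^2}p\le K_d\alpha,$$

*and every density $q$ that equals $p$ within distance $R_0$ of $\operatorname{supp}p$ satisfies*

$$\mathbb P\Big(\|\hat{\mathbf g}^{\,t}\|_q^2\ge\frac{\gamma\alpha\log M}{40\,t}\Big)\ge1-\delta.$$

*Proof.* Set

$$N=\lceil M^\gamma\rceil,\qquad L=\tfrac12\log N,\qquad\nu=\lceil2t\rceil,\qquad a=\sqrt{t/\nu},\qquad n_0=\sqrt{\alpha Mt}/N.$$

Then $\nu\le3t\le L$ and $1/3\le a^2\le1/2$. All asymptotic statements refer to $M\to\infty$ and are uniform in $t$.

Call a quantity *negligible* if it is $O(N^{c_1}M^{-c_2})$ for absolute exponents $c_1$ and $c_2>0$. The implied constant may depend on $d$, $\alpha$ and $\gamma$. Only finitely many pairs of exponents occur below. We fix $\gamma$ so small that every negligible quantity is $O(N^{-12})$.

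**Step 1: the density.** Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. For $1\le l\le N^2$ put

$$c_l=10\,l\,\mathbf e_1,\qquad s_l=\Big(\sum_{l'}k(c_l,c_{l'})\Big)^{-1}\in[\tfrac12,1].$$

Let $\Lambda_l$ be the diagonal $d\times d$ matrix whose second entry is $s_l$ and whose other entries are $1/4$. Define $D\ge1$ and $\rho>0$ by

$$De^{-D^2/2}=N^{-10},\qquad e^{-\rho^2}=1-a^2.$$

For $1\le j\le N$ put $y_j=c_{jN}+D\mathbf e_2$ and $y_j'=y_j+\rho\,\mathbf e_2$.

Fix a random vector $\xi$ with mean zero, identity covariance, and a smooth, compactly supported density of finite Fisher information. Let $p$ be the sum of the following bumps, whose supports are disjoint for large $M$.

| Bump | Law | Mass |
|---|---|---|
| bead $l\le N^2$ | $c_l+\sqrt{t/n_0}\,\Lambda_l^{1/2}\xi$ | $n_0/M$ |
| probe $j\le N$ | $y_j+M^{-1/5}\xi$ | $L/M$ |
| anchor $j\le N$ | $y_j'+M^{-1/5}\xi$ | $M^{-9/10}$ |

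The total mass is negligible. The beads contribute to $\int|\nabla p|^2/p$ at most a constant depending on $d$ times $N^2(n_0/M)(n_0/t)=\alpha$. The probes and anchors contribute a negligible amount. This proves the two bounds on $p$.

In Steps 2 to 6, the objects $S$, $z_2$ and $\hat g_2^{\,t}$ are computed from (4) using only the samples in $\operatorname{supp}p$. Step 7 restores the other samples.

**Step 2: the counts.** Let $n_l$, $N_j$ and $N_j'$ count the samples in bead $l$, probe $j$ and anchor $j$. By Chebyshev's inequality and a union bound, the following hold with probability tending to one:

- $|n_l-n_0|\le n_0^{2/3}$ for every $l$;
- the centered scatter matrix $\sum(x^m-\bar x)(x^m-\bar x)^\top$ of the samples in bead $l$ equals $t\Lambda_l+O(tn_0^{-1/3})$ for every $l$;
- $\frac12M^{1/10}\le N_j'\le2M^{1/10}$ for every $j$, and $\sum_jN_j\le2NL$.

Call probe $j$ *resonant* if $N_j=\nu$. Condition on values of $N_1,\dots,N_{j-1}$ whose sum is at most $2NL$. Then $N_j$ is binomial with $M-O(NL)$ trials and mean $L+O(NL^2/M)$. Since $\nu\le L$, it equals $\nu$ with probability

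$$(1+o(1))e^{-L}L^\nu/\nu!\ge\tfrac12N^{-1/2}.$$

The probability that no probe is resonant is thus at most $(1-\frac12N^{-1/2})^N+o(1)=o(1)$. From now on we assume that the listed events hold and that some probe is resonant.

**Step 3: a finite-dimensional model.** Define the subspaces

$$V_0=\operatorname{span}\{k_{c_l},\partial_ik_{c_l}:l\le N^2,\ i\le d\},\qquad V_j=\operatorname{span}\{k_{y_j},k_{y_j'}\}$$

of $\mathcal H$. The displayed basis of $V_0$ has a Gram matrix with spectrum in $[1/2,2]$, by diagonal dominance. The basis of $V_j$ is also uniformly well conditioned, because $k(y_j,y_j')=\sqrt{1-a^2}$.

Let $V=V_0\oplus\dots\oplus V_N$ be the external orthogonal sum. Write $b_l=\partial_2k_{c_l}$. Let $\mathcal D$ be the block-diagonal operator on $V$ with blocks

$$
\mathcal D_0=\sum_l\Big[\frac{n_l}tk_{c_l}^{\otimes2}+s_lb_l^{\otimes2}+\frac14\sum_{i\ne2}(\partial_ik_{c_l})^{\otimes2}\Big],\qquad
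\mathcal D_j=\frac{N_j}tk_{y_j}^{\otimes2}+\frac{N_j'}tk_{y_j'}^{\otimes2}.
$$

Let $\bar k_l$ be the average of $k_{x^m}$ over the samples in bead $l$. Define the linear map $\Phi:V\to\mathcal H$ by sending $k_{c_l}$ to $\bar k_l$ and every other basis vector to itself. We claim that

$$S/t-\Phi\mathcal D\Phi^*\quad\text{is negligible}.\tag{9}$$

Within bead $l$,

$$\sum k_{x^m}^{\otimes2}=n_l\bar k_l^{\otimes2}+\sum(k_{x^m}-\bar k_l)^{\otimes2}.$$

Expand $x\mapsto k_x$ to first order at $c_l$ and use the scatter matrix from Step 2. The last sum equals $t\sum_i(\Lambda_l)_{ii}(\partial_ik_{c_l})^{\otimes2}$ up to $O(tn_0^{-1/3}+n_0(t/n_0)^{3/2})$. Moving all samples in the probes and anchors to their centers changes $S$ by $O(NM^{-1/10})$. These errors are negligible in total, which proves (9).

Put $E=\Phi^*\Phi-1$. The differences $\bar k_l-k_{c_l}$ are negligible. Up to a negligible operator, $E$ therefore has zero diagonal blocks, and its off-diagonal blocks are given by inner products in $\mathcal H$. The inner product of a basis vector of $V_0$ with one of $V_j$ is $O(N^{-10})$. For distinct $j,j'\ge1$, the inner products between basis vectors of $V_j$ and $V_{j'}$ are at most $e^{-50N^2}$. Bounding the operator norm by the Frobenius norm gives

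$$\|E\|=O(N^{-8}).$$

**Step 4: the spectrum before coupling.** Let $\phi(s)=s/(1+s)$.

The function $b_l(x)=x_2k(c_l,x)$ vanishes on the hyperplane $x_2=0$. It is therefore orthogonal to every $k_{c_{l'}}$ and to every $\partial_ik_{c_{l'}}$ with $i\ne2$. On the span of these latter vectors, $\mathcal D_0$ is the sum of two positive operators. One has nonzero eigenvalues at least $\min_ln_l/(2t)\ge2$, and the other has norm at most $1/2$. By Weyl's inequalities, $\mathcal D_0$ has no eigenvalue in $(1/2,2)$ there.

On the span of the $b_l$, we have $\langle b_l,b_{l'}\rangle=k(c_l,c_{l'})$. So $\mathcal D_0$ acts on coefficients by the reversible stochastic matrix $(s_lk(c_l,c_{l'}))$. Its top eigenvalue is $1$, with unit eigenvector

$$w=\frac{\sum_lb_l}{\|\sum_lb_l\|},\qquad\text{where}\quad N\le\Big\|\sum_lb_l\Big\|\le\sqrt2N.$$

The Dirichlet form $\frac12\sum k(c_l,c_{l'})(f_l-f_{l'})^2$ is at least $e^{-50}\sum(f_{l+1}-f_l)^2$. If $\sum f_l/s_l=0$, the Cauchy–Schwarz inequality gives $\sum f_l^2/s_l\le2N^4\sum(f_{l+1}-f_l)^2$. The spectral gap is therefore at least $e^{-50}/(2N^4)$.

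In $V_j$, use the orthonormal basis consisting of $k_{y_j'}$ and

$$u_j=\big(k_{y_j}-\sqrt{1-a^2}\,k_{y_j'}\big)/a.$$

The first diagonal entry of $1+\mathcal D_j$ is at least $N_j'/t$. The second is $1+N_j/\nu$, and the off-diagonal entries are $O(N_j)$. Inverting this $2\times2$ matrix shows that, up to a negligible error,

$$\phi(\mathcal D_j)=k_{y_j'}^{\otimes2}+\phi(N_j/\nu)\,u_j^{\otimes2}.$$

Let $\Pi$ be $\phi(\mathcal D)$ with these errors removed. Then $0\preceq\Pi\preceq1$. The eigenspace of $\Pi$ for the eigenvalue $1/2$ is spanned by $w$ and the $u_j$ of the resonant probes. Let $P$ be the projection onto it. The rest of the spectrum is at distance at least a constant times $N^{-4}$ from $1/2$.

**Step 5: the coupling.** We use symmetric orthogonalization (Löwdin, 1950) and first-order degenerate perturbation theory (Kato, 1966). The map $U=\Phi(1+E)^{-1/2}$ is an isometry. Since $1+(1+E)\mathcal D=(1+E\phi(\mathcal D))(1+\mathcal D)$,

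$$\phi(\Phi\mathcal D\Phi^*)=U(1+E)^{1/2}\phi(\mathcal D)\big(1+E\phi(\mathcal D)\big)^{-1}(1+E)^{1/2}U^*.$$

The resolvent identity gives $\|\phi(A)-\phi(A')\|\le\|A-A'\|$ for positive operators $A,A'$. Using (9) and expanding in $E$, we obtain

$$\phi(S/t)=U(\Pi+W)U^*+O(N^{-12}),\qquad W=\tfrac12(E\Pi+\Pi E)-\Pi E\Pi.\tag{10}$$

Define $\theta\ge0$ and a unit vector $u\in V$ by

$$\theta u=\sum_{j\text{ resonant}}\langle u_j,w\rangle_{\mathcal H}\,u_j.$$

We have $0\le w(y_j')\le w(y_j)$ and $w(y_j)\ge N^{-11}/\sqrt2$. Hence

$$\langle u_j,w\rangle_{\mathcal H}\ge\frac{1-\sqrt{1-a^2}}a\,w(y_j)\ge\frac a2w(y_j).$$

Some probe is resonant, so $\theta\ge N^{-11}/5$. Also $\theta=O(N^{-8})$. The description of $E$ in Step 3 gives

$$PWP=\tfrac14PEP=\tfrac\theta4(w\otimes u+u\otimes w)+O(N^{-12}).$$

Set

$$v_\pm=(w\pm u)-(\Pi-\tfrac12)^{-1}(1-P)W(w\pm u),$$

where the inverse is taken on the range of $1-P$. The correction term has norm $O(N^4\|E\|)=O(N^{-4})$. Direct substitution gives

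$$\big(\Pi+W-\tfrac12\mp\tfrac\theta4\big)v_\pm=O(N^{-12}).$$

Combining this with (10), we get

$$\big\|\big(\phi(S/t)-\tfrac12\mp\tfrac\theta4\big)Uv_\pm\big\|=o(\theta),\qquad Uv_\pm=\Phi(w\pm u)+o(1).\tag{11}$$

**Step 6: the estimator.** On $[0,1]$ let $h(s)=(1/s-1)\mathbf 1\{s\ge1/2\}$. By (4),

$$\hat g_2^{\,t}=-t^{-1}h(\phi(S/t))\,z_2.$$

The function $h$ takes values in $[0,1]$ and is $4$-Lipschitz on each side of $1/2$. For $s_\pm=1/2\pm\theta/4$, it follows that

$$|h(s)-h(s_\pm)|\le4|s-s_\pm|/\theta\qquad\text{for all }s\in[0,1].$$

By the spectral theorem and (11), the operator $h(\phi(S/t))$ fixes $\Phi(w+u)$ and annihilates $\Phi(w-u)$, in both cases up to $o(1)$.

By Step 2, $z_2=\zeta(\Phi w+o(1))$, where $\zeta=n_0\|\sum_lb_l\|\ge\sqrt{\alpha Mt}$. Therefore

$$\hat g_2^{\,t}=-\frac\zeta{2t}\big(\Phi w+\Phi u+o(1)\big)\quad\text{in }\mathcal H.$$

Choose any point $x_j$ in the support of each probe $j$. The map $f\mapsto(f(x_j))_{j\le N}$ from $\mathcal H$ to $\mathbb R^N$ has norm at most $\sqrt2$, by diagonal dominance. It sends $\Phi w$ to a vector of norm $o(1)$. Since $u_j(y_j)=a$, it sends $\Phi u$ to a vector of norm $a+o(1)$. These estimates are uniform in the points $x_j$. Averaging over the laws of the probes gives

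$$\int(\hat g_2^{\,t})^2p\ \ge\ \frac LM\cdot\frac{\zeta^2a^2}{5t^2}\ \ge\ \frac{\alpha L}{5\nu}\ \ge\ \frac{\gamma\alpha\log M}{30\,t}.\tag{12}$$

For large $M$, this holds with probability at least $1-\delta/2$.

**Step 7: distant samples.** Now fix $M$, $t$ and $p$. Let $\mathbf K_1$ be the Gram matrix of the samples in $\operatorname{supp}p$. For any number $n\ge2$ of points, $\det(\mathbf K_1-t)$ is a real-analytic function of the points. It is not identically zero: take widely separated points if $t\ne1$, and coincident points if $t=1$. So on the event of Step 2, $t$ is almost surely not an eigenvalue of $\mathbf K_1$. After discarding a further probability $\delta/2$, we may assume that the spectrum of $\mathbf K_1$ is at distance at least some deterministic $\tau>0$ from $t$.

In matrix form, the estimator based on all samples is

$$\hat g_2^{\,t}(x)=-\mathbf k_x^\top F(\mathbf K)\mathbf z,\qquad F(s)=s^{-2}\mathbf 1\{s\ge t\},$$

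where $\mathbf k_x=(k(x,x^m))_m$ and $\mathbf z=(z_2(x^m))_m$. Both vectors are bounded in terms of $M$ alone.

Let $R_0\to\infty$. All kernel values and derivatives between $\operatorname{supp}p$ and the other samples tend to zero uniformly. Thus each unit eigenvector $\mathbf v$ of $\mathbf K_1$, with eigenvalue $\lambda$ and padded with zeros, satisfies $(\mathbf K-\lambda)\mathbf v\to0$. Since

$$|F(s)-F(\lambda)|\le(2+1/\tau)|s-\lambda|,$$

we also have $F(\mathbf K)\mathbf v-F(\lambda)\mathbf v\to0$. On $\operatorname{supp}p$, the full estimator therefore converges to the one in (12), uniformly in $x$ and in the samples. A sufficiently large $R_0$ completes the proof. ∎

**Proof of Theorem 2.** Apply Lemma 4 with $\alpha=\varepsilon/(2K_d)$. Put the remaining mass in a distant, smooth, compactly supported bump, wide enough to contribute at most $\varepsilon/2$ to the Fisher information. With probability at least $1-\delta$,

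$$\|\hat{\mathbf g}^{\,t}-\mathbf g\|_q^2\ge\tfrac12\|\hat{\mathbf g}^{\,t}\|_q^2-\varepsilon\ge\varepsilon\Big(\frac{\gamma\log M}{160K_d\,t}-1\Big).$$

The claim follows with $c_d=\gamma/(320K_d)$. ∎

**Proof of Theorem 3.** Suppose that (6) holds. For fixed $\delta$, the factor $1+\ell/t_M$ is bounded. By (5) and dominated convergence,

$$\mathcal R(t_M/M)\le\frac{2(\kappa^2+\mathcal I)}{t_M}+\sum_j\min\Big\{1,\frac{2t_M}{M\mu_j}\Big\}|\beta_j|^2\longrightarrow0.$$

Theorem 1 now gives part (a) and the sufficiency in part (b).

Suppose next that $t_M\ge bM$ along a subsequence, for some $b>0$. Take a Gaussian $q$ so wide that $\mathbb Ek(x^1,x^2)^2<b^2$. We have

$$\frac{\lambda_1^2}{M^2}\le\frac{\|\mathbf K\|_F^2}{M^2}\longrightarrow\mathbb Ek(x^1,x^2)^2\quad\text{in probability}.$$

Along the subsequence, $\hat{\mathbf g}^{\,t_M}=0$ with probability tending to one. The cutoffs are therefore not consistent for $q$.

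Finally, suppose that $\liminf t_M/\log M=0$. For each $n\ge1$, apply Lemma 4 with $\alpha=\delta=2^{-n-1}$ and $t=t_{M_n}$. Choose $M_n>M_{n-1}$ so that the lemma applies and its lower bound is at least $n$. This gives functions $p_n$ and radii $R_n$.

Fix one further smooth, compactly supported bump of finite Fisher information, and give it the remaining mass. Translate the $p_n$ successively so that each lies farther than $R_n$ from this bump and from all the others. Their sum $q$ is a smooth density with finite Fisher information. The estimator commutes with translations, so at sample size $M_n$,

$$\mathbb P\big(\|\hat{\mathbf g}^{\,t_{M_n}}\|_q^2\ge n\big)\ge1-2^{-n-1}.$$

Since $\|\mathbf g\|_q<\infty$, the error tends to infinity in probability along $(M_n)$. ∎

## D Translation-Invariant Kernels

**Proof of Proposition 2.** Fix $i$ and $j$, and put

$$h=\partial_i\psi_j+g_i\psi_j,\qquad F_j(\omega)=\mathbb E_q[\psi_j(x)e^{\mathrm i\omega\cdot x}].$$

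The function $\psi_j$ and its gradient are bounded, so $hq=\partial_i(\psi_jq)$. Convolution commutes with differentiation, which gives $Th=\mu_j\partial_i\psi_j$. Hence

$$\langle h,\partial_i\psi_j\rangle_q=\mu_j^{-1}\langle h,Th\rangle_q=\mu_j^{-1}\mathbb E_\omega\big[\omega_i^2|F_j(\omega)|^2\big].$$

We also have $\langle h,g_i\psi_j\rangle_q\le\frac12\|h\|_q^2+\frac12\|g_i\psi_j\|_q^2$. Adding the two relations gives

$$\|h\|_q^2\le\|g_i\psi_j\|_q^2+2\mu_j^{-1}\mathbb E_\omega\big[\omega_i^2|F_j(\omega)|^2\big].$$

Multiply by $\mu_j/(\mu_j+\mu)$ and sum over $i$ and $j$. The result is

$$\mathcal V(\mu)\le\mathbb E_q\big[|\mathbf g|^2L_1\big]+2\,\mathbb E_\omega\big[|\omega|^2L_2\big],\qquad
L_1=\sum_j\frac{\mu_j\psi_j^2}{\mu_j+\mu},\quad L_2=\sum_j\frac{|F_j|^2}{\mu_j+\mu}.$$

These are the leverage functions in space and in frequency; compare Bach (2017). Bessel's inequality, applied in $\mathcal H$ and in $L^2(q)$ respectively, bounds each of them by $1/\mu$. Each has mean $\mathcal N(\mu)$, because $\mathbb E_q\psi_j^2=1$ and $\mathbb E_\omega|F_j|^2=\mu_j$. To finish, use $|\mathbf g|^2\le a+(|\mathbf g|^2-a)_+$ and $|\omega|^2\le b+(|\omega|^2-b)_+$. ∎

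**Proof of Corollary 1.** Put $\mu=(\log M)/M$ and $R=c_1\log M$, where $c_1$ is sufficiently large in terms of $d$, $B$ and $r$. We write $\tilde O$ for bounds up to powers of $\log M$.

*Effective dimension.* Cover the ball of radius $R$ by at most $(1+2R/\sigma)^d$ balls of radius $\sigma$. For a center $x_0$, write $x'=(x-x_0)/\sigma$. The functions

$$x\mapsto(\mathbf n!)^{-1/2}(x')^{\mathbf n}e^{-|x'|^2/2},$$

indexed by multi-indices $\mathbf n$, form an orthonormal basis of $\mathcal H$ (Steinwart & Christmann, 2008, Section 4.4). Let $m=\lceil R\rceil$. If $|x'|\le1$, the coefficients of $k_x$ of total degree at least $m$ have squared sum

$$e^{-|x'|^2}\sum_{n\ge m}\frac{|x'|^{2n}}{n!}\le\frac1{m!}.$$

Let $F$ be the span, over all centers, of the basis functions of degree less than $m$. By the variational characterization of eigenvalues,

$$\sum_{j>\dim F}\mu_j\le\mathbb E_q\operatorname{dist}(k_x,F)^2\le\frac1{m!}+2e^{-R/B}=O(1/M).$$

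Thus $\mathcal N(\mu)\le(1+2R/\sigma)^dm^d+O(1)=\tilde O(\sigma^{-d})$.

*Estimation error.* Apply Proposition 2 with $a=B^2(1+R)^{2B}$ and $b=R/\sigma^2$. The variable $\sigma^2|\omega|^2$ is chi-squared with $d$ degrees of freedom. The two tail expectations are therefore $O(1/M)$ and $O(1/(M\sigma^2))$. Hence $\mathcal V(\mu)=\tilde O(\sigma^{-d-2})$.

*Approximation error.* By (5), every $\mathbf f\in\mathcal H^d$ satisfies

$$\mathcal A(\mu)+\mathcal W(\mu)/M\le2\|\mathbf g-\mathbf f\|_q^2+4\mu\|\mathbf f\|_{\mathcal H}^2.$$

As in Eberts & Steinwart (2013), we take a combination of Gaussian convolutions. Let

$$U=1-(1-G_\sigma)^r=G_\sigma\sum_{n=0}^{r-1}(1-G_\sigma)^n,\qquad \mathbf f=U(\mathbf g\mathbf 1_{|x|\le R}).$$

On $L^2(dx)$ we have $0\preceq G_\sigma\preceq1$ and $\|G_\sigma v\|_{\mathcal H}^2=(2\pi\sigma^2)^{-d/2}\langle v,G_\sigma v\rangle_{L^2(dx)}$. It follows that $\|\mathbf f\|_{\mathcal H}^2=\tilde O(\sigma^{-d})$. Moreover,

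$$\mathbf g-\mathbf f=(1-G_\sigma)^r\mathbf g+U(\mathbf g\mathbf 1_{|x|>R}).$$

The operator $U$ is a fixed linear combination of $G_\sigma,\dots,G_\sigma^r$. Let $y=x+\sqrt n\,\sigma Z$, where $x\sim q$ and $Z$ is an independent standard Gaussian vector. For $1\le n\le r$, Jensen's inequality and the exponential tails of $y$ give

$$\|G_\sigma^n(\mathbf g\mathbf 1_{|x|>R})\|_q^2\le\mathbb E\big[|\mathbf g(y)|^2\mathbf 1_{|y|>R}\big]=O(1/M).$$

Substituting these bounds into Theorem 1(a), with $t=\log M$, proves the corollary. ∎
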